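# Sharp Finite Sample Analysis for Bernoulli Autoregressive System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*— We bound the error of the indirect Maximum Likelihood Estimator of a Bernoulli Autoregressive (BAR) model with $p$ nodes, observed along one trajectory. The initial state is arbitrary, and the update probabilities need not be bounded away from zero and one. Let $H$ be the sum of the inverse stationary innovation variances. After a burn-in that is linear in $H$ up to logarithms, the error obeys the Gaussian concentration bound of its central limit, with an arbitrarily small variance inflation. On the bounded parameter class of Xie, Katselis, Beck and Srikant, the sample complexity drops from order $p^5\log p/\epsilon^2$ to order $p^2/\epsilon^2$, which we show is minimax optimal. The burn-in is optimal as a function of $H$ up to logarithms, and one reweighting step approaches the Cramér–Rao constant.**

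***Index Terms*— Identification, Markov chains, Matrix concentration, Sample complexity, Voter model**

## I. Introduction

A basic question in system identification is how long one trajectory must be to determine the parameters to a given accuracy. For linear systems, answers have come from small-ball arguments [4] and from concentration of the Gram matrix [5]. Zhou and Tu [6] showed that such bounds can overstate the squared Frobenius error by a factor of the dimension. For i.i.d. noise, they obtained the rate predicted by the central limit theorem (CLT) up to a constant. For general dependent data, Ziemann et al. [7] recover the CLT order of the prediction error, also up to a constant. Their burn-in is at least the dimension times a block length on the scale of the mixing time.

This note concerns the BAR model of [2], [3], a Markov chain on $\{0,1\}^p$ whose nodes update conditionally independently by

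$$X_i(k+1)\sim \mathrm{Ber}\big(a_i^\top X(k)+c_i\big),\qquad i\in[p]. \tag{1}$$

It is a synchronous noisy voter model [10], [11]. Estimation for the noiseless voter model from repeated runs is studied in [12]. Sparse binary autoregressions are treated in [8], [9], with update probabilities bounded away from zero and one. Such a bound supplies fresh excitation at every step. In (1), the noise depends on the state and can almost vanish near consensus.

The closest earlier result is Theorem 1 of Xie, Katselis, Beck and Srikant [1]. To guarantee Frobenius error $\epsilon$ with probability $1-2\delta$, it requires a number of samples of order at least

$$\max\left\{\frac{p^2\big(p+\log(\|\mu/\pi\|_{2,\pi}/\delta)\big)}{\lambda^2(1-r)^2},\ \frac{p^3\log(p/\delta)}{\lambda^2\epsilon^2}\right\}. \tag{2}$$

Here $\mu$ and $\pi$ are the initial and stationary laws, $r$ is the Dobrushin coefficient, and $\lambda\le1$ is the least eigenvalue of the augmented stationary correlation matrix $\Pi$. For the same estimator, we show that a constant times

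$$\max\left\{H\log^3\!H\,\log\frac{2p}{\delta},\ \frac{p\operatorname{tr}\Pi^{-1}+\lambda^{-1}\log(1/\delta)}{\epsilon^2}\right\} \tag{3}$$

samples suffice, where $H\le p/(\lambda(1-r))$ is defined in (4). Up to absolute constants, (3) improves both terms of (2) for every model, the second by a factor of at least $p/\lambda$. Theorem 1 below is more precise than (3), since it also gives the CLT constant. Theorem 2 is a minimax lower bound, and Theorem 3 treats a reweighted estimator.

The main difficulty is the burn-in. Both the mixing time and the squared norm of a whitened regressor can be of order $H$, and standard concentration bounds pay for their product. We show that a single factor of $H$ is enough, up to logarithms.

## II. Preliminaries

Let $A=[a_1,\dots,a_p]^\top$, let $\Theta=[A,c]$ have rows $\theta_i^\top$, and put $\tilde x=[x^\top,1]^\top$. Define

$$\vartheta_i(x)=\theta_i^\top\tilde x,\qquad \nu_i(x)=\vartheta_i(x)(1-\vartheta_i(x)),\qquad \xi(k+1)=X(k+1)-\Theta\tilde X(k).$$

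Given $\mathcal F_k=\sigma(X(0),\dots,X(k))$, the innovations $\xi_i(k+1)$ are independent and centered, with variances $\nu_i(X(k))$.

We assume that $a_{ij},c_i\ge0$, that $\sum_ja_{ij}+c_i\le1$, and that $A$ has spectral radius less than one. The stationary law $\pi$ is then unique (Appendix B). We also assume that each $\bar\nu_i=E_\pi[\nu_i(X)]$ is positive, and we set

$$H=\sum_{i=1}^p\frac1{\bar\nu_i}\ge4p,\qquad T_0=H\log^3\!H\,\log\frac{2p}\delta,\qquad \delta\in(0,\tfrac12). \tag{4}$$

Every model in [1] meets these assumptions, because there $c_i>0$ and $\sum_ja_{ij}+c_i<1$. Here a row of $A$ may also sum to one, in which case $r=1$ and (2) is infinite.

Let $m$ and $\Sigma$ be the stationary mean and covariance. Put $D=\operatorname{diag}(\bar\nu_i)$, $\Pi=E_\pi[\tilde X\tilde X^\top]$ and $\lambda=\lambda_{min}(\Pi)$. The transition kernel $\mathcal P$ acts on functions, $\|\cdot\|$ is the Euclidean or spectral norm, and $C,c$ denote positive absolute constants that may change from line to line.

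The indirect Maximum Likelihood Estimator of [1] regresses the empirical transition frequencies out of $X(k)$ on $\tilde X(k)$. Grouping the times by the state visited shows that it equals

$$\hat\Theta=\Big(\sum_{k<T}X(k+1)\tilde X(k)^\top\Big)\Big(\sum_{k<T}\tilde X(k)\tilde X(k)^\top\Big)^{-1}.$$

A singular Gram matrix counts as a failure in all statements below.

**Lemma 1:** We have $\Sigma=\sum_{s\ge0}A^sD(A^s)^\top$. For every state $x$,

$$(x-m)(x-m)^\top\preceq HD,\qquad \tilde x^\top\Pi^{-1}\tilde x\le H+1.$$

Moreover, $\lambda^{-1}\le\operatorname{tr}\Pi^{-1}\le2H+1$ and $H\le p/(\lambda(1-r))$.

Proofs not given in the text are in the Appendix.

## III. Main Results

Put $z_k=\Pi^{-1/2}\tilde X(k)$, $S=\frac1T\sum_{k<T}z_kz_k^\top$ and $N=\sum_{k<T}\xi(k+1)z_k^\top$. When $S$ is invertible,

$$T(\hat\Theta-\Theta)=N\Pi^{-1/2}+N(S^{-1}-I)\Pi^{-1/2}. \tag{5}$$

We first control $S$. The following proposition is where the structure of the BAR model matters most.

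**Proposition 1:** There is a power of two $n$, with $2\le n\le CH\log H$, such that for all states $x,x'$,

$$\|\mathcal P^n(x,\cdot)-\mathcal P^n(x',\cdot)\|_{TV}\le\tfrac12, \tag{6}$$

$$\frac1n\sum_{k<n}E_x\big[\tilde X(k)\tilde X(k)^\top\big]\preceq4\Pi. \tag{7}$$

The matrix Chernoff bound for Markov chains [14] uses a pointwise bound on the summands. The next result needs only an averaged bound such as (7).

**Proposition 2:** Consider any finite Markov chain satisfying (6) with $n=2^\ell$, $\ell\ge1$. Let $F$ map states to positive semidefinite $d\times d$ matrices, with $\sum_{k<n}\mathcal P^kF(x)\preceq nI$ for all $x$. Then for every $\mu$ and $t\in(0,1]$,

$$P_\mu\Big(\Big\|\frac1T\sum_{k<T}F(X(k))-E_\pi F\Big\|>t\Big)\le Cd\exp\Big(-\frac{ct^2T}{n\ell^2}\Big).$$

Taking $F(x)=\frac14w(x)\Pi^{-1/2}\tilde x\tilde x^\top\Pi^{-1/2}$ and $n$ from Proposition 1 gives the following.

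**Proposition 3:** Let $w:\{0,1\}^p\to[0,1]$, $t\in(0,1]$ and $T\ge Ct^{-2}T_0$. For every $\mu$, with probability at least $1-\delta/(8p)$,

$$-t\Pi\preceq\frac1T\sum_{k<T}w(X(k))\tilde X(k)\tilde X(k)^\top-E_\pi[w(X)\tilde X\tilde X^\top]\preceq t\Pi .$$

The next two propositions handle the two terms of (5). Both hold for every $\mu$ and $T$.

**Proposition 4:** Let $\eta>0$, $u\ge\frac12$, $0<v\le V$, and $g_i:\{0,1\}^p\to\mathbb R^{p+1}$ for $i\in[p]$. Let $R$ have $i$-th row $\sum_{k<T}\xi_i(k+1)g_i(X(k))^\top$, and put

$$Q_i=\sum_{k<T}\big(\nu_i(X(k))+\eta\big)g_i(X(k))g_i(X(k))^\top .$$

Suppose that $\eta\ge\frac14$ or that $\max_{i,x}\|g_i(x)\|^2\le\eta^2v/u$. Then

$$P_\mu\Big(\|R\|_F>\sqrt V+\sqrt{2uv},\ \ \sum_i\operatorname{tr}Q_i\le V,\ \ \max_i\|Q_i\|\le v\Big)\le e^{-u}.$$

**Proposition 5:** Let $u\ge1$. Outside an event of probability $e^{-u}$, if $S\preceq2I$, then every matrix $M$ with $p+1$ rows satisfies

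$$\|NM\|_F\le C\sqrt T\big(\sqrt p\,\|M\|_F+\sqrt u\,\|M\|\big).$$

To state the main result, define

$$\Omega_i(\eta)=\Pi^{-1}E_\pi\big[(\nu_i(X)+\eta)\tilde X\tilde X^\top\big]\Pi^{-1},\qquad V_\eta=\sum_i\operatorname{tr}\Omega_i(\eta),\qquad v_\eta=\max_i\|\Omega_i(\eta)\|.$$

**Theorem 1:** For every initial law $\mu$, $\epsilon>0$, $\eta\in(0,1]$ and $\delta\in(0,\frac12)$,

$$P_\mu\big(\|\hat\Theta-\Theta\|_F\le\epsilon\big)\ge1-2\delta$$

provided that

$$T\ge\max\left\{\frac{CH\log^3\!H\,\log(2p/\delta)}{\eta^3},\ \frac{\big(\sqrt{V_\eta}+\sqrt{2v_\eta\log(1/\delta)}\big)^2}{\epsilon^2}\right\}.$$

*Proof:* Put $u=\log(1/\delta)$, $\rho=\sqrt{V_\eta}+\sqrt{2uv_\eta}$ and $t=c_0\eta^{3/2}$, where $c_0\le\frac14$ is a small absolute constant. Apply Proposition 3 to $w=1$ and to each $w=\nu_i+\eta/4$. All $p+1$ conclusions hold outside an event of probability $\delta/4$, and we work on the event that they hold.

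For the first term of (5), use Proposition 4 with $g_i(x)=\Pi^{-1}\tilde x$ and with $\eta/4$ in place of $\eta$. Since $\nu_i+\eta\le\frac54$,

$$Q_i\preceq T\Omega_i(\eta/2)\preceq T(1-\eta/5)^2\,\Omega_i(\eta).$$

We therefore take $(V,v)=T(1-\eta/5)^2(V_\eta,v_\eta)$. The condition on $g_i$ holds because $\|g_i\|^2\le(H+1)/\lambda$, $v_\eta\ge\eta/\lambda$ and $T\ge CHu/\eta^3$. Outside an event of probability $\delta$,

$$\|N\Pi^{-1/2}\|_F\le(1-\eta/5)\sqrt T\rho .$$

For the second term, we have $\|S^{-1}-I\|\le2t$ and $\Omega_i(\eta)\succeq\eta\Pi^{-1}$. By Proposition 5, outside an event of probability $\delta/2$,

$$\|N(S^{-1}-I)\Pi^{-1/2}\|_F\le Ct\sqrt T\Big(\sqrt{p\operatorname{tr}\Pi^{-1}}+\sqrt{u/\lambda}\Big)\le Ct\eta^{-1/2}\sqrt T\rho .$$

For small $c_0$ this is at most $\frac\eta5\sqrt T\rho$. Hence $\|\hat\Theta-\Theta\|_F\le\rho/\sqrt T\le\epsilon$. ■

Taking $\eta=1$ gives (3), since $\Omega_i(1)\preceq\frac54\Pi^{-1}$. By Lemma 1, the second term of (3) is at most $3H(p+\log(1/\delta))/\epsilon^2$. By the martingale CLT, the rows of $\sqrt T(\hat\Theta-\Theta)$ converge to independent $\mathcal N(0,\Omega_i(0))$ vectors. As $\eta\to0$, Theorem 1 thus reproduces the Gaussian concentration bound for the limit, including its constants.

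Several ingredients come from earlier work. A splitting like (5) is used for linear systems in [6], and the matrix Freedman inequality [13] was brought to the BAR model in [1]. Proposition 1 starts from the classical duality with coalescing random walks [10], [11]. An identity linking consensus times to stationary conditional variances appears in [12], while the new step here is the three-walk inequality (10). Proposition 2 combines the averaged Poisson equation of [16], a dyadic induction in the spirit of [17], and a recursion on variances like that of [18]. Matrix Poisson equations are also used in [15], and similar logarithmic losses occur in matrix Carleson embeddings [19]. Proposition 4 uses Gaussian smoothing as in [20].

We turn to optimality. Let $\mathcal B_\gamma$ be the class of models with $c_i\ge\gamma$ and $\sum_ja_{ij}+c_i\le1-\gamma$ for all $i$. This is the bounded class of [1, Lemma 2] with symmetric bounds. On it, $H\le2p/\gamma$.

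**Theorem 2:** Let $p\ge2$, $0<\gamma\le\frac18$, $0<\epsilon\le\sqrt p/32$, $\delta\le\frac14$ and $\mu=\mathrm{Ber}(1-\gamma)^{\otimes p}$. If some estimator has Frobenius error at most $\epsilon$ with probability at least $1-\delta$ for every model in $\mathcal B_\gamma$, then

$$T\ge c\,\frac{p\,(p+\log(1/\delta))}{\gamma\epsilon^2}. \tag{8}$$

*Remark:* Theorem 1 matches (8) up to an absolute constant whenever

$$\epsilon^2\log^3(2p/\gamma)\log(2p/\delta)\le p+\log(1/\delta).$$

For fixed $\gamma,\delta,\epsilon$ and large $p$, the sample complexity is therefore of order $p^2/\epsilon^2$, whereas [1] obtains $p^5\log p/\epsilon^2$ after also bounding $r$ away from one. For $H_0\ge16p$, the class $\{H\le H_0\}$ contains $\mathcal B_{2p/H_0}$. Its minimax sample complexity is thus of order $H_0(p+\log(1/\delta))/\epsilon^2$, apart from the additive burn-in. Taking $\epsilon=\sqrt p/32$ shows that order $H_0$ samples are needed to improve even by a large constant on the trivial error $O(\sqrt p)$. In this worst-case sense the burn-in is optimal up to logarithms. It may be conservative for an individual model.

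Finally, the constant can be lowered by the classical two-step reweighting for linear probability models [21]. Write $T=T_1+T_2$. Compute $\hat\Theta$ from the first $T_1$ transitions, and let $\check\vartheta_i(x)$ be its prediction clipped to $[0,1]$. Set

$$w_i(x)=\big(\check\vartheta_i(x)(1-\check\vartheta_i(x))+\eta/2\big)^{-1}.$$

Let the $i$-th row of $\hat\Theta^w$ minimize $\sum_{k=T_1}^{T-1}w_i(X(k))\big(X_i(k+1)-\theta^\top\tilde X(k)\big)^2$ over $\theta$. Define

$$\mathcal I_i(\eta)=E_\pi\Big[\frac{\tilde X\tilde X^\top}{\nu_i(X)+\eta}\Big],\qquad V^*_\eta=\sum_i\operatorname{tr}\mathcal I_i(\eta)^{-1},\qquad v_\eta^*=\max_i\|\mathcal I_i(\eta)^{-1}\|.$$

**Theorem 3:** Let $\eta\in(0,1]$ and $\min\{T_1,T_2\}\ge C\eta^{-5}pT_0$. For every $\mu$, with probability at least $1-2\delta$,

$$\|\hat\Theta^w-\Theta\|_F\le\frac{\sqrt{V_\eta^*}+\sqrt{2v_\eta^*\log(1/\delta)}}{\sqrt{T_2}} .$$

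The matrix Cauchy–Schwarz inequality gives $\mathcal I_i(\eta)^{-1}\preceq\Omega_i(\eta)$. At an interior parameter, the Fisher information per transition is block diagonal with blocks $\mathcal I_i(0)$. Hence $V^*_\eta$ decreases to the Cramér–Rao constant as $\eta\to0$.

## IV. Example

Consider the noisy voter model on the complete graph, with $a_{ij}=(1-\beta)/p$, $c_i=\beta/2$ and $\beta\in[1/p,1]$. By symmetry, $m_i=\frac12$ and all $\bar\nu_i$ equal some $\bar\nu$. Then $\Sigma=\bar\nu(I-A^2)^{-1}$ has trace $p/4$, so

$$H=4\operatorname{tr}(I-A^2)^{-1}=4(p-1)+\frac4{\beta(2-\beta)}\le8p .$$

For fixed $\delta$, Theorem 1 gives a burn-in of $O(p\log^4p)$ and a squared error of $O(p^2/T)$, uniformly in $\beta$.

The earlier bounds are not uniform in $\beta$. Comparing the two consensus states gives $1-r\le(\beta(2-\beta))^{p/2}$, so (2) is superexponential in $p$ at $\beta=1/p$. The slowest mode relaxes in about $1/\beta$ steps, so the blocking condition in [7] needs at least order $p/\beta$ samples. Converting its prediction bound into a parameter bound also costs a factor $1/\lambda\ge m^\top\Sigma^{-1}m\ge p\beta$.

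The simulations reported in [1] are consistent with the quadratic rate. They needed $T=2500,10000,22000,44000$ to reach $\epsilon=0.1$ at $p=5,10,15,20$. The corresponding values of $T\epsilon^2/p^2$ are $1.00,1.00,0.98,1.10$.

## V. Conclusion

The stationary innovation variances suffice to bound the time at which the BAR estimator reaches its CLT accuracy, from any initial state. The resulting sample complexity is minimax optimal apart from an additive burn-in. It remains open whether the factor $\log^3H$ in that burn-in, or the extra factor $p$ in Theorem 3, can be removed.

## Appendix

### A. Proof of Lemma 1

The centered state $Y(k)=X(k)-m$ satisfies $Y(k+1)=AY(k)+\xi(k+1)$. Thus $\Sigma=A\Sigma A^\top+D$, which gives the series and $\Sigma\succeq D$. Every $y\in[-1,1]^p$ satisfies $y^\top D^{-1}y\le H$, or equivalently $yy^\top\preceq HD$. Block inversion of $\Pi$ gives

$$\tilde x^\top\Pi^{-1}\tilde x=1+(x-m)^\top\Sigma^{-1}(x-m),\qquad \operatorname{tr}\Pi^{-1}=\operatorname{tr}\Sigma^{-1}+m^\top\Sigma^{-1}m+1 .$$

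These are at most $H+1$ and $2H+1$, respectively.

For the last claim, fix $i$ and let $s=\sum_ja_{ij}$. Comparing the laws of $X_i(1)$ from the all-zero and all-one states shows that $s\le r$. Under $\pi$, the variable $\vartheta_i(X)$ has mean $m_i$ and lies in $[c_i,c_i+s]=[m_i-\alpha,m_i+\beta]$, where $\alpha\le m_i$, $\beta\le1-m_i$ and $\alpha+\beta=s$. Hence

$$\operatorname{Var}_\pi\vartheta_i\le\alpha\beta=m_i\alpha\beta+(1-m_i)\alpha\beta\le s\,m_i(1-m_i)=s\Sigma_{ii}.$$

Also $\Sigma_{ii}=E_\pi(X_i-m_i)^2\ge\lambda$. Therefore $\bar\nu_i=\Sigma_{ii}-\operatorname{Var}_\pi\vartheta_i\ge(1-r)\lambda$. ■

### B. Proof of Proposition 1

*Step 1: Duality.* Add two sites $\mathsf o_0,\mathsf o_1$ to $[p]$, with frozen values $x_{\mathsf o_0}=0$ and $x_{\mathsf o_1}=1$. Let $K$ be the stochastic matrix for which these two sites are absorbing and, for $i,j\in[p]$,

$$K_{ij}=a_{ij},\qquad K_{i\mathsf o_1}=c_i,\qquad K_{i\mathsf o_0}=1-\sum_ja_{ij}-c_i.$$

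A step of (1) is realized by letting each site $i$ independently copy a parent drawn from $K_{i\cdot}$. Two copies of the chain that use the same parents agree once all ancestral lines are absorbed. Therefore

$$\|\mathcal P^k(x,\cdot)-\mathcal P^k(x',\cdot)\|_{TV}\le\sum_{i\in[p]}P(\text{a $K$-walk from $i$ is in $[p]$ at time $k$}). \tag{9}$$

The right side equals $\mathbf 1^\top A^k\mathbf 1$, which tends to zero. So $\pi$ is unique.

Let $(U_k,W_k)$ be two $K$-walks that move independently until they meet and together afterwards. Write $P_{ij}$ for their law from $(i,j)$. Put $d_{ij}(x)=|x_i-x_j|$ and $h(i,j)=E_\pi d_{ij}$. The copying rule gives

$$\mathcal P^kd_{ij}(x)=E_{ij}\big[d_{U_kW_k}(x)\big],\qquad 2\nu_l(x)=\sum_{i,j}K_{li}K_{lj}d_{ij}(x)\quad(l\in[p]).$$

Averaging over $\pi$ shows that $h(U_k,W_k)$ is a martingale and that $\sum_{i,j}K_{li}K_{lj}h(i,j)=2\bar\nu_l$. The function $h$ takes values in $[0,1]$, vanishes on the diagonal, and satisfies the triangle inequality.

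*Step 2: Three walks.* Let $\tau$ be the first time at which the two walks coincide or are both absorbed. We claim that

$$\sum_{k\ge0}P_{ij}(\tau>k)^2\le4H\,h(i,j). \tag{10}$$

Run a walk $U$ from $i$ and two walks $W,W'$ from $j$. Each of $W,W'$ uses its own independent randomness until it meets $U$, and then follows $U$. They do not merge when they meet each other away from $U$. Both $(U,W)$ and $(U,W')$ have law $P_{ij}$, and $W,W'$ are i.i.d. given the path $U$.

The conditional drift of $h(W_k,W'_k)$ is as follows.

- If $W_k\ne W_k'$, at most one of them follows $U$. Their steps are independent, and the drift is zero by Step 1.
- If $W_k=W'_k$ and this site is $U_k$ or is absorbing, they stay together and the drift is zero.
- If $W_k=W_k'=l\in[p]$ and $l\ne U_k$, they step independently from $l$, and the drift is $2\bar\nu_l$.

Summing the drifts and using the triangle inequality, we get for every $t$

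$$2\sum_{k<t}\sum_{l\in[p]}\bar\nu_lP(W_k=W_k'=l\ne U_k)=Eh(W_t,W_t')\le Eh(U_t,W_t)+Eh(U_t,W_t')=2h(i,j).$$

Let $q_{kl}=P(W_k=l\ne U_k)$. Conditioning on $U$ and applying Jensen's inequality gives $P(W_k=W_k'=l\ne U_k)\ge q_{kl}^2$. By Cauchy–Schwarz, $(\sum_{l\in[p]}q_{kl})^2\le H\sum_{l\in[p]}\bar\nu_lq_{kl}^2$. Consequently,

$$\sum_kP_{ij}(W_k\in[p],\,W_k\ne U_k)^2\le Hh(i,j).$$

The same holds with $U$ and $W$ exchanged. The event $\{\tau>k\}$ is the union of the two events involved, which proves (10).

*Step 3: The mean of $\tau$.* We show that

$$E_{ij}\tau\le L\,h(i,j),\qquad L=56H\log_2H. \tag{11}$$

We may assume that $\tau>0$ from $(i,j)$. The term $k=0$ in (10) then gives $h(i,j)\ge1/(4H)$. Since $P_{ij}(\tau>k)$ is nonincreasing in $k$, (10) also gives, for every starting pair,

$$P_{ij}\big(\tau>\lfloor16Hh(i,j)\rfloor\big)\le\tfrac12. \tag{12}$$

Define bounded stopping times by $\sigma_0=0$ and $\sigma_{s+1}=\sigma_s+\lfloor16Hh(U_{\sigma_s},W_{\sigma_s})\rfloor$. The strong Markov property and (12) give $P_{ij}(\tau>\sigma_s)\le2^{-s}$. Optional stopping gives $E_{ij}h(U_{\sigma_s},W_{\sigma_s})=h(i,j)$. Hence

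$$E_{ij}\tau\le\sum_{s\ge0}E_{ij}\big[(\sigma_{s+1}-\sigma_s)\mathbb 1(\tau>\sigma_s)\big]\le16H\sum_{s\ge0}\min\{h(i,j),2^{-s}\}.$$

Splitting at $s=\lceil\log_2(4H)\rceil$ bounds the last sum by $(\log_2H+5)h(i,j)$. As $H\ge4$, (11) follows.

*Step 4: Conclusion.* For $k\ge\tau$ we have $d_{U_kW_k}(x)=h(U_k,W_k)$ for all $x$. Thus $|\mathcal P^kd_{ij}(x)-h(i,j)|\le P_{ij}(\tau>k)$. Sum over $k$, use (11), and combine with the weights $\frac12K_{li}K_{lj}$. This yields

$$\sum_{k\ge0}|\mathcal P^k\nu_l(x)-\bar\nu_l|\le L\bar\nu_l\qquad\text{for all }x\text{ and }l\in[p]. \tag{13}$$

Let $n$ be the least power of two that is at least $60H\log_2H$. With $y=x-m$, the recursion for $Y$ gives

$$E_x[Y(k)Y(k)^\top]=A^kyy^\top(A^k)^\top+\sum_{s<k}A^s\operatorname{diag}\big(\mathcal P^{k-1-s}\nu_l(x)\big)(A^s)^\top .$$

By Lemma 1 and (13), the sum over $k<n$ is at most $(H+n+L)\Sigma\preceq2n\Sigma$. An affine function $f(x)=b^\top(x-m)+b_0$ has $E_\pi f^2=b^\top\Sigma b+b_0^2$ and $f(x)^2\le2(b^\top(x-m))^2+2b_0^2$. This proves (7).

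Finally, (12) with $j=\mathsf o_0$ shows that any $K$-walk is absorbed within $\lfloor16H\rfloor$ steps with probability at least $\frac12$. At $k=n$, the right side of (9) is therefore at most $p\,2^{-\lfloor n/(16H)\rfloor}\le p/H\le\frac14$. This proves (6). ■

### C. Proof of Proposition 2

We use the matrix Freedman inequality [13]. If $M$ is a symmetric $d\times d$ martingale with $M_0=0$ and increments satisfying $\|\Delta_k\|\le a$, then

$$P\Big(\|M_T\|\ge y,\ \Big\|\sum_{k\le T}E[\Delta_k^2\mid\mathcal F_{k-1}]\Big\|\le\sigma^2\Big)\le2d\exp\Big(-\frac{y^2/2}{\sigma^2+ay/3}\Big). \tag{14}$$

Let $\mathcal C$ be the class of all $F$ satisfying the hypothesis, and put $\kappa=8n(\ell+2)^2$. We may assume $t^2T\ge5\kappa$, since otherwise the claim is trivial for large $C$.

*Step 1: Second moments of short sums.* For $F\in\mathcal C$ and $b\le2n$, let $B_b=\sum_{k<b}F(X(k))$. We claim that

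$$E_x[B_b^2]\preceq4n^2(\ell+2)^2I. \tag{15}$$

For a dyadic interval $J\subseteq[0,2n)$, put $B_J=\sum_{k\in J,\,k<b}F(X(k))$ and $\bar B_J=E[B_J\mid\mathcal F_{\min J}]$. Then $0\preceq\bar B_J\preceq2nI$. For a unit vector $e$ and each level $j$, it follows that

$$\sum_{|J|=2^j}E_x\|\bar B_Je\|^2\le2n\,E_x[e^\top B_be]\le4n^2 .$$

Let $q_j=\sum_{|J|=2^j}E_x\|B_Je\|^2$. Singletons have $B_J=\bar B_J$, so $q_0\le4n^2$. If $J'$ is the left sibling of $J$, then $E_x\langle B_{J'}e,B_Je\rangle=E_x\langle B_{J'}e,\bar B_Je\rangle$. By Cauchy–Schwarz,

$$q_{j+1}\le q_j+4n\sqrt{q_j}\le(\sqrt{q_j}+2n)^2.$$

Hence $\sqrt{q_{\ell+1}}\le2n(\ell+2)$, which is (15).

*Step 2: The conditional variance belongs to the same class.* Define

$$G_s=\sum_{k<s}\mathcal P^kF,\qquad G=\frac1n\sum_{s=1}^nG_s,\qquad \bar F=\frac1n\sum_{s=1}^n\mathcal P^sF,\qquad \Gamma(G)=\mathcal P(G^2)-(\mathcal PG)^2 .$$

Then $0\preceq G\preceq nI$, $0\preceq\bar F\preceq I$ and $G-\mathcal PG=F-\bar F$. Consequently,

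$$\sum_{k<T}F(X(k))=\sum_{k<T}\bar F(X(k))+G(X(0))-G(X(T))+M_T. \tag{16}$$

Here $M$ is the martingale with increments $G(X(k+1))-\mathcal PG(X(k))$. These have norm at most $n$, and the predictable quadratic variation is $\sum_{k<T}\Gamma(G)(X(k))$.

The Doob martingale of $B_b$ has increments $G_{b-1-k}(X(k+1))-\mathcal PG_{b-1-k}(X(k))$. Thus

$$\sum_{k=0}^{b-2}\mathcal P^k\Gamma(G_{b-1-k})(x)\preceq E_x[B_b^2].$$

The quantity $e^\top\Gamma(G)(x)e=E_x\|(G(X(1))-\mathcal PG(x))e\|^2$ is nonnegative and convex in $G$. Together with (15), this gives

$$\sum_{k<n}\mathcal P^k\Gamma(G)(x)\preceq\frac1n\sum_{k<n}\sum_{s=1}^n\mathcal P^k\Gamma(G_s)(x)\preceq\frac1n\sum_{b=2}^{2n}E_x[B_b^2]\preceq n\kappa I.$$

In other words, $\Gamma(G)/\kappa\in\mathcal C$.

*Step 3: Recursion.* Let $\psi(s)=\sup_{F\in\mathcal C}P_\mu(\|\sum_{k<T}F(X(k))\|>sT)$. By Step 2 and (14), for all $s,y>0$,

$$P_\mu(\|M_T\|\ge y)\le\psi(s)+2d\exp\Big(-\frac{y^2/2}{s\kappa T+ny/3}\Big). \tag{17}$$

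If $s\ge4$ and $\|\sum_{k<T}F(X(k))\|>sT$, then (16) and $T\ge n$ force $\|M_T\|\ge sT/2$. Using (17) with $2s$ in place of $s$ gives

$$\psi(s)\le\psi(2s)+2d\,e^{-sT/(17\kappa)}.$$

Every $F\in\mathcal C$ satisfies $F\preceq nI$, so $\psi(s)=0$ for $s\ge n$. Iterating from $s=4$ and using $T\ge5\kappa$, we get $\psi(4)\le4d\,e^{-4T/(17\kappa)}$. Now (17) with $s=4$ yields

$$P_\mu(\|M_T\|\ge tT/3)\le6d\,e^{-t^2T/(73\kappa)}.$$

*Step 4: The bounded part.* We have $E_\pi\bar F=E_\pi F$, and (6) gives $\|\mathcal P^k\bar F-E_\pi F\|\le2^{-\lfloor k/n\rfloor}$. So $G'=\sum_{k\ge0}(\mathcal P^k\bar F-E_\pi F)$ has norm at most $2n$, and

$$M'_k=\sum_{l<k}\big(\bar F(X(l))-E_\pi F\big)+G'(X(k))-G'(X(0))$$

is a martingale. Sampled at the multiples of $n$ below $T$ and at $T$, it has at most $2T/n$ increments, each of norm at most $5n$. By (14), $P_\mu(\|M_T'\|\ge tT/3)\le2d\,e^{-ct^2T/n}$. Finally, (16) gives

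$$\Big\|\sum_{k<T}F(X(k))-TE_\pi F\Big\|\le\|M_T\|+\|M'_T\|+5n,$$

and $5n\le tT/3$. ■

### D. Proofs of Propositions 4 and 5

*Proposition 4.* Let $\phi_{ki}(y)=\log E[e^{y\xi_i(k+1)}\mid\mathcal F_k]$. Its second and third derivatives are $q(1-q)$ and $q(1-q)(1-2q)$, where $q\in[0,1]$ is the tilted Bernoulli mean. Taylor's formula gives

$$\phi_{ki}(y)\le\min\Big\{\frac{y^2}8,\ \frac{\nu_i(X(k))y^2}2+\frac{|y|^3}{24}\Big\}.$$

A Gaussian variable $y$ with arbitrary mean and $Ey^2=s^2$ has $E|y|^3\le(3s^4)^{3/4}\le3s^3$. Integrating over $y$ alone, we obtain

$$E\phi_{ki}(y)\le\tfrac12\big(\nu_i(X(k))+\eta\big)s^2\qquad\text{if }s\le4\eta\text{ or }\eta\ge\tfrac14. \tag{18}$$

For a fixed matrix $\Lambda$ with rows $\Lambda_i^\top$, conditional independence of the innovations shows that

$$\mathcal M(\Lambda)=\exp\Big(\langle\Lambda,R\rangle-\sum_{k<T}\sum_i\phi_{ki}\big(\Lambda_i^\top g_i(X(k))\big)\Big)$$

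has mean one. Put $\alpha=\sqrt{2u/v}$ and $\beta^2=\alpha/\sqrt V$. Then $\beta\le\alpha$, because $2uV\ge v$. Let $\mathcal N_B$ be the Gaussian law on matrices with mean $B$ and independent entries of variance $\beta^2$.

By Fubini's theorem and Markov's inequality, $\int\mathcal M\,d\mathcal N_0\le e^u$ with probability at least $1-e^{-u}$. On this event, Jensen's inequality gives, simultaneously for all $B$,

$$\int\log\mathcal M\,d\mathcal N_B\le u+\mathrm{KL}(\mathcal N_B\|\mathcal N_0)=u+\frac{\|B\|_F^2}{2\beta^2}.$$

Assume $R\ne0$ and take $B=\alpha R/\|R\|_F$. Under $\mathcal N_B$, the variable $\Lambda_i^\top g_i$ has second moment $(B_i^\top g_i)^2+\beta^2\|g_i\|^2\le4u\|g_i\|^2/v$. So (18) applies under either hypothesis. When the bounds on the $Q_i$ hold, we conclude that

$$\alpha\|R\|_F\le\frac{\alpha^2v+\beta^2V}2+u+\frac{\alpha^2}{2\beta^2}=\alpha\big(\sqrt V+\sqrt{2uv}\big).\qquad■$$

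*Proposition 5.* Take $g_i(x)=\Pi^{-1/2}\tilde x$, so that $R=N$. Fix $\Lambda$ with $\|\Lambda\|_F\le1$ and $y>0$. Markov's inequality for $\mathcal M(2y\Lambda/T)$, together with $\phi_{ki}(s)\le s^2/8$, gives

$$P_\mu(\langle\Lambda,N\rangle>y,\ S\preceq2I)\le e^{-y^2/T}.$$

Let $q=\lceil u/p\rceil$. Let $\Xi$ be the maximum of $\langle UB^\top,N\rangle$ over $U\in\mathbb R^{p\times q}$ with $\|U\|\le1$ and $B\in\mathbb R^{(p+1)\times q}$ with $\|B\|_F\le1$. Every such pair has $\|UB^\top\|_F\le1$. The two balls have $\frac12$-nets, in their own norms, of sizes at most $5^{pq}$ and $5^{(p+1)q}$. By bilinearity, $\Xi$ is at most four times the maximum over the nets. A union bound shows that, outside an event of probability $e^{-u}$, $S\preceq2I$ implies

$$\Xi^2\le16T(3pq\log5+u)\le CTpq .$$

Write $N=N_1+N_2$, where $N_1$ keeps the $q$ largest singular values of $N$ (all of them if $q\ge p$). Then $\|N_1\|_F\le\Xi\le C\sqrt{T(p+u)}$ and $\|N_2\|\le\Xi/\sqrt q\le C\sqrt{Tp}$. The claim follows from $\|NM\|_F\le\|N_1\|_F\|M\|+\|N_2\|\|M\|_F$ and $\|M\|\le\|M\|_F$. ■

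### E. Proof of Theorem 2

Use $q=\lfloor p/2\rfloor$ input nodes and $q'=p-q\le2q$ output nodes. Each input has $a_j=0$ and $c_j=1-\gamma$. Under $\mu$, the inputs are thus i.i.d. $\mathrm{Ber}(1-\gamma)$ at every time. Let $\bar x$ be their average, and put $\alpha=4\epsilon/\sqrt p\le\frac18$. For $\omega\in\{\pm1\}^{q'}$, give output $i$ the update probability

$$\vartheta_i(x)=\tfrac12+\big(\tfrac14+\alpha\omega_i\big)\big(\bar x-(1-\gamma)\big)\in\big[\tfrac18,\tfrac78\big].$$

These models lie in $\mathcal B_\gamma$. Use the chain rule and the bound $\mathrm{KL}(\mathrm{Ber}(s)\|\mathrm{Ber}(s'))\le(s-s')^2/(s'(1-s'))$. Any two trajectory laws then satisfy

$$\mathrm{KL}(P_\omega\|P_{\omega'})\le Tq'\cdot\frac{64}7\cdot\frac{4\alpha^2\gamma}q\le74\,T\alpha^2\gamma .$$

Choose a maximal set of sign vectors with pairwise Hamming distances greater than $q'/4$. By Hoeffding's inequality, a ball of radius $q'/4$ contains at most a fraction $e^{-q'/8}$ of the cube. The set therefore has size $M\ge e^{q'/8}$, and $M\ge2$. The intercepts alone separate any two of these models by a squared distance greater than $\alpha^2(1-\gamma)^2q'\ge6\epsilon^2$.

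The events $\mathcal E_\omega$ that the estimate is within $\epsilon$ of $\Theta_\omega$ are thus disjoint. Fix $\omega'$ in the set. Some $\omega\ne\omega'$ has $P_{\omega'}(\mathcal E_\omega)\le\delta/(M-1)$, while $P_\omega(\mathcal E_\omega)\ge\frac34$. By data processing and $\delta\le\frac14$,

$$74\,T\alpha^2\gamma\ge\frac34\log\frac{M-1}\delta-\log2\ge\frac14\log\frac{M-1}{\delta}\ge\frac{p+\log(1/\delta)}{64}.$$

Substituting $\alpha^2=16\epsilon^2/p$ gives (8). ■

### F. Proof of Theorem 3

On the first segment, the vector of prediction errors at $x$ is $NS^{-1}\Pi^{-1/2}\tilde x/T_1$. Apply Proposition 3 with $w=1$ and $t=\frac12$, Proposition 5 with $u=\log(4/\delta)$, and Lemma 1. Outside an event of probability $3\delta/8$, this vector has norm at most

$$C\sqrt{H(p+\log(4/\delta))/T_1}\le\eta/4\qquad\text{for all }x.$$

Clipping does not increase these errors, and $s\mapsto s(1-s)$ is $1$-Lipschitz on $[0,1]$. Hence

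$$\nu_i+\eta/4\le1/w_i\le\nu_i+3\eta/4,\qquad 1\le w_i\le4/\eta. \tag{19}$$

Condition on a first segment for which (19) holds. The weights are now fixed, and the second segment is a BAR trajectory from a fixed state. All sums over $k$ below run over that segment.

Let $J_i=E_\pi[w_i(X)\tilde X\tilde X^\top]$, and let $\hat J_i$ be the corresponding empirical average. By (19),

$$J_i\succeq\Pi,\qquad J_i^{-1}\preceq(1-\eta/5)\,\mathcal I_i(\eta)^{-1}.$$

Put $t=c_0\sqrt{\eta^3/p}$ with $c_0\le\frac1{10}$ small. Apply Proposition 3 to each $\eta w_i/4$ with accuracy $\eta t/4$. Outside an event of probability $\delta/8$, we have $\|J_i^{-1/2}\hat J_iJ_i^{-1/2}-I\|\le t$ for all $i$. With $\zeta_i=\sum_k\xi_i(k+1)w_i(X(k))J_i^{-1/2}\tilde X(k)$, the normal equations then give

$$T_2(\hat\theta_i^w-\theta_i)=J_i^{-1/2}\zeta_i+J_i^{-1/2}E_i\zeta_i,\qquad \|E_i\|\le2t, \tag{20}$$

where $E_i=J_i^{1/2}\hat J_i^{-1}J_i^{1/2}-I$. Write $\rho^*=\sqrt{V_\eta^*}+\sqrt{2v_\eta^*\log(1/\delta)}$.

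For the first terms in (20), use Proposition 4 with parameter $\eta/4$ and $g_i(x)=w_i(x)J_i^{-1}\tilde x$. By (19),

$$Q_i\preceq T_2J_i^{-1}\hat J_iJ_i^{-1}\preceq T_2(1-\eta/20)^2\,\mathcal I_i(\eta)^{-1}.$$

The condition on $g_i$ holds because $\|g_i\|^2\le16\eta^{-2}(H+1)v_\eta^*$ and $T_2\ge C\eta^{-4}H\log(1/\delta)$. Outside an event of probability $\delta$, the matrix of first terms has Frobenius norm at most $(1-\eta/20)\sqrt{T_2}\,\rho^*$.

The matrix of second terms has Frobenius norm at most $2t(\sum_i\|J_i^{-1}\|\|\zeta_i\|^2)^{1/2}$. Use Proposition 4 with parameter $\frac14$ and $g_i(x)=\|J_i^{-1}\|^{1/2}w_i(x)J_i^{-1/2}\tilde x$. Now $Q_i\preceq4\eta^{-1}T_2\|J_i^{-1}\|I$, so we may take $V=8p\eta^{-1}T_2V_\eta^*$ and $v=4\eta^{-1}T_2v_\eta^*$. Outside an event of probability $\delta/2$, the second terms therefore contribute at most

$$Ct\sqrt{pT_2/\eta}\,\rho^*\le\frac\eta{20}\sqrt{T_2}\,\rho^*$$

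for small $c_0$. Adding the two bounds gives the claim, and the failure probabilities sum to $2\delta$. ■
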